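# A One-Shell Proof of the Thermodynamic Limit Bound for Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a simpler proof of the main theorem of Haussler, Kearns, Seung and Tishby, which bounds the error of every consistent hypothesis by the rightmost crossing of an entropy curve and an energy curve. Earlier proofs control all the error shells beyond the crossing simultaneously. Ours applies the textbook cardinality bound to one thin shell, placed at the true limiting error, and takes a root. It obtains the full theorem under the original hypotheses.

We also show that the same argument covers the unrealizable case, and give a short construction attaining the realizable bound along the entire learning curve.

## 1 Introduction

The most elementary estimate in learning theory is the *cardinality bound* [1]. If each of $K$ hypotheses has generalization error at least $\epsilon$, then the probability that one of them is consistent with $m$ random examples is at most $K(1-\epsilon)^m$. Applied to a whole function class, this estimate always gives a smooth learning curve. It cannot detect sudden transitions, such as the one studied by Gardner and Derrida for perceptrons with binary weights [3].

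Haussler, Kearns, Seung and Tishby [4] developed a general theory that can. They sort hypotheses into shells of equal error and bound the shell sizes by an entropy function $s(\epsilon)$. Their main result (Theorem 4 of [4]) says that at scaled sample size $\alpha$, the error of every consistent hypothesis is asymptotically at most the rightmost crossing $\epsilon^*$ of $s(\epsilon)$ and the energy $-\alpha\log(1-\epsilon)$. The proof expands the union bound as a sum over shells, each with its own survival probability. It then finds a uniform positive gap between energy and entropy on $[\epsilon^*+\tau,1]$ for each $\tau>0$, and uses the gap to bound every term of the sum.

The later treatments known to us also control all the shells at once. The exposition of Martin and Mahoney [9] follows the original summation. Langford and McAllester [7], whose work is the closest successor to [4], use a variant of the shell decomposition to obtain bounds that can be computed from training errors.

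Our one new step is to start from the true learning curve instead of from the bound. Let $b$ be the limiting error of the worst consistent hypothesis. By the definition of $b$, some hypothesis of error close to $b$ survives with non-vanishing probability. By the cardinality bound, there must be many such hypotheses. This says that entropy is at least energy at $b$, and so $b\le\epsilon^*$.

The step has familiar relatives. Applying a global bound to a small part of the class is the principle of localization, as in the iterative method of Koltchinskii and Panchenko [5]. Reading off an exponent from shrinking neighborhoods of a point is standard in large deviation theory [2]. We have not seen the theorem of [4] derived in this way.

The paper has one main goal, the proof in Section 2.3. The original argument is already short and elementary, and both proofs ultimately rest on the union bound, so Section 2.4 says precisely which steps have been removed. The remaining sections treat the two companion theorems of [4], on tightness and on unrealizable targets. No result of [4] is used in any proof.

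## 2 The Finite and Realizable Case

Let $\mathcal F$ be a finite class of boolean functions, $f\in\mathcal F$ a target, and $D$ a distribution on inputs. A sample $S$ consists of $m$ inputs drawn independently from $D$ and labeled by $f$. The *generalization error* of $h$ is $\epsilon_{gen}(h)=\mathbf{Pr}_{x\sim D}[h(x)\ne f(x)]$. The *version space* $VS(S)$ is the set of functions in $\mathcal F$ that agree with $S$, and $B(\epsilon)$ is the set of those with error at most $\epsilon$. Logarithms are natural.

### 2.1 The cardinality bound

A fixed $h$ lies in $VS(S)$ with probability $(1-\epsilon_{gen}(h))^m$. So if $\mathcal G\subseteq\mathcal F$ does not depend on $S$, and all its members have error at least $a$, then

$$\mathbf{Pr}_S[VS(S)\cap\mathcal G\neq\emptyset]\le|\mathcal G|\,(1-a)^m. \tag{1}$$

This holds for every real $a\le1$, including negative $a$.

### 2.2 The limiting error

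We adopt the setting of [4]. We are given a sequence of problems $(\mathcal F_N,f_N,D_N)$ and an integer-valued *scaling function* $t=t(N)\to\infty$. The sample size is $m=\alpha t$ for a constant $\alpha>0$, rounded up if necessary. There are two assumptions.

- A continuous function $s:[0,1]\to[0,\infty)$ is a *permissible entropy bound*. That is, for all large $N$ and all $\epsilon$, at most $e^{t\,s(\epsilon)}$ functions in $\mathcal F_N$ have error exactly $\epsilon$.
- The number $r=r(N)$ of distinct error values in $\mathcal F_N$ is $o(e^{t\Delta})$ for every $\Delta>0$. Equivalently, $r^{1/t}\to1$.

The *rightmost crossing* is

$$\epsilon^*=\sup\{\epsilon\in[0,1]: s(\epsilon)\ge-\alpha\log(1-\epsilon)\}.$$

Let $W_N$ be the largest error of any function in $VS(S)$. The quantity we want to bound is the *limiting error*

$$b=\inf\{x\in\mathbb R:\ \mathbf{Pr}_S[W_N>x]\to0\text{ as }N\to\infty\}.$$

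Since $0\le W_N\le1$, this is a number in $[0,1]$, whether or not $W_N$ converges. The probability $\mathbf{Pr}_S[W_N>x]$ tends to $0$ for every $x>b$, and for no $x<b$.

### 2.3 The one-shell argument

Fix a small $\eta>0$. Let $\mathcal G_N$ be the set of functions in $\mathcal F_N$ whose error is within $\eta$ of $b$, and let $s_\eta$ be the supremum of $s$ over the points within $\eta$ of $b$. Then $|\mathcal G_N|\le r\,e^{t s_\eta}$ for large $N$.

Now $\mathbf{Pr}_S[W_N>b+\eta]$ tends to $0$ and $\mathbf{Pr}_S[W_N>b-\eta]$ does not. So there is a $c>0$ such that, for infinitely many $N$, the version space meets $\mathcal G_N$ with probability at least $c$. For all large such $N$, Equation (1) gives

$$c\ \le\ r\,e^{t s_\eta}\,(1-b+\eta)^m. \tag{2}$$

Taking $t$-th roots and letting $N\to\infty$ through these values yields $1\le e^{s_\eta}(1-b+\eta)^\alpha$. Letting $\eta\to0$ yields $1\le e^{s(b)}(1-b)^\alpha$. Thus $b$ belongs to the set whose supremum is $\epsilon^*$, and the following theorem is proved.

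**Theorem 1** *Let $s$ be a continuous permissible entropy bound for the scaling function $t(N)$, and let $r(N)=o(e^{t(N)\Delta})$ for every $\Delta>0$. Then for every $\alpha>0$,*

$$s(b)\ge-\alpha\log(1-b).$$

*Hence $b\le\epsilon^*$. That is, for every $\tau>0$,*

$$\mathbf{Pr}_S[VS(S)\subseteq B(\epsilon^*+\tau)]\to1.$$

The last assertion is Theorem 4 of [4]. It holds at every $\alpha$, including the critical values at which $\epsilon^*$ jumps.

### 2.4 Comparison with the shell decomposition

Three parts of the original proof are gone.

First, there is no weighted sum over shells, and no intermediate finite-sample theorem (Theorem 3 of [4]). Every hypothesis we count is assigned the same survival probability. Thus the cardinality bound, which the shell decomposition was designed to refine, already implies the theorem when it is applied in the right place.

Second, there is no uniform gap. The original proof must pass from "energy exceeds entropy at each point beyond $\epsilon^*+\tau$" to "it does so by a fixed margin", which takes the extreme value theorem. We use only the infimum defining $b$ and the continuity of $s$ at that one point.

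Third, there is no analysis of the crossing. The number $\epsilon^*$ enters only in the last sentence of the proof.

The argument also needs less than we assumed. Leaving $|\mathcal G_N|$ unestimated in Equation (2) gives

$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \frac1t\log|\mathcal G_N|\ \ge\ -\alpha\log(1-b)$$

for every sequence of finite classes, with no condition on $s$ or $r$. Classes with very many error values, which [4] handles by a separate binning procedure, therefore need no special treatment.

What we give up is the explicit bound on the failure probability that appears in the original proof, though not in the statement of the theorem. Exponential decay itself is not lost. Define $b'$ like $b$, but with "tends to $0$" replaced by "is $O(e^{-\gamma t})$ for some $\gamma>0$". Then $p_N=\mathbf{Pr}_S[|W_N-b'|\le\eta]$ is not exponentially small, so $\limsup p_N^{1/t}=1$. Equation (2) holds with $p_N$ and $b'$ in place of $c$ and $b$, and the same two limits give $b'\le\epsilon^*$.

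### 2.5 A matching lower bound

Theorem 5 of [4] shows, by a sketched construction with parity functions, that the bound is tight up to replacing the energy by $2\alpha\epsilon$. Hypotheses with independent errors give an exact match more easily.

This device is not ours. Langford and McAllester [7] show that their shell bound is asymptotically optimal, and Langford [6] uses independent errors to show that the Occam bound is tight. The connection between independence and the annealed approximation is discussed in [8]. We include a version in which one sequence of problems works for all $\alpha$, critical values included. We now write $b(\alpha)$ and $\epsilon^*(\alpha)$.

**Theorem 2** *For every continuous $s:[0,1]\to[0,\infty)$ and every scaling function $t(N)$, there is a sequence of realizable problems for which $s$ is permissible, $r(N)\le t(N)+1$, and $b(\alpha)=\epsilon^*(\alpha)$ for all $\alpha>0$. If $t(N)=N$ and $\max s<\log2$, then $|\mathcal F_N|\le2^N$ for large $N$.*

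**Proof:** Since $s$ is continuous and bounded, the supremum defining $\epsilon^*(\alpha)$ is attained and is less than $1$. The function $\epsilon^*(\alpha)$ is nonincreasing, so it has at most countably many discontinuities. Let $\alpha_1,\alpha_2,\ldots$ list these discontinuities together with the positive rationals.

The inputs of the $N$th problem are strings of independent bits. For each distinct nonzero value $x$ among $\epsilon^*(\alpha_1),\ldots,\epsilon^*(\alpha_t)$, the string has $\lfloor e^{t\,s(x)}\rfloor$ bits that equal $1$ with probability $x$. The class $\mathcal F_N$ consists of the target $f_N\equiv0$ and the functions that output a single bit. The error of such a function is the probability that its bit is $1$. Hence $s$ is permissible, $r\le t+1$, and $|\mathcal F_N|\le1+te^{t\max s}$. Theorem 1 gives $b(\alpha)\le\epsilon^*(\alpha)$.

For the reverse inequality, take any $\alpha_i\ge\alpha$ with $x=\epsilon^*(\alpha_i)>0$. For large $N$, the number of functions of error $x$ is

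$$Q=\lfloor e^{t\,s(x)}\rfloor\ge\tfrac12(1-x)^{-\alpha_it}.$$

They survive independently, each with probability $p=(1-x)^m\ge(1-x)^{\alpha t+1}$. Therefore

$$\mathbf{Pr}_S[W_N\ge x]\ge1-e^{-Qp},\qquad Qp\ge\tfrac12(1-x)^{1-(\alpha_i-\alpha)t}\ge\tfrac12(1-x). \tag{3}$$

So $b(\alpha)\ge\epsilon^*(\alpha_i)$ whenever $\alpha_i\ge\alpha$, the case $\epsilon^*(\alpha_i)=0$ being trivial. If $\alpha$ is a discontinuity of $\epsilon^*$, take $\alpha_i=\alpha$. Otherwise let $\alpha_i$ decrease to $\alpha$ through the rationals. □

To compare this with Theorem 5 of [4], note that the entropy there is counted in bits and supported on $[0,1/2]$. In our units, the line $2\alpha\epsilon$ becomes $2\alpha\epsilon\log2$, which lies strictly above $-\alpha\log(1-\epsilon)$ on $(0,1/2)$ by convexity. So if $s$ meets this line at $y\in(0,1/2)$, then $\epsilon^*(\alpha_i)\ge y$ for some rational $\alpha_i>\alpha$. By Equation (3), a consistent hypothesis of error at least $y$ then exists with probability tending to $1$.

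## 3 The Finite and Unrealizable Case

Now let $D_N$ be any distribution on labeled examples, let $\epsilon_{gen}(h)$ be the probability that $h$ predicts the wrong label, and let $VS(S)$ be the set of functions in $\mathcal F_N$ with the fewest training errors. The definitions of $W_N$, $b$, $r$ and a permissible entropy bound are unchanged.

Let $J\subseteq[0,1]$ be a closed interval containing all the error values, so that $b\in J$. As in [4], a function $u:J\to[0,\infty]$ is a *permissible energy bound* if

$$\mathbf{Pr}_S[h\in VS(S)]\le e^{-m\,u(\epsilon_{gen}(h))}$$

for all $h\in\mathcal F_N$ and all $m$. The rightmost crossing is now $\epsilon^*=\sup\{\epsilon\in J:s(\epsilon)\ge\alpha u(\epsilon)\}$.

Only one factor in Section 2.3 changes. Let $u_\eta$ be the infimum of $u$ over the points of $J$ within $\eta$ of $b$. Each member of $\mathcal G_N$ survives with probability at most $e^{-mu_\eta}$, so Equation (2) becomes

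$$c\le r\,e^{ts_\eta}e^{-mu_\eta}.$$

Taking $t$-th roots and letting $N\to\infty$ gives $s_\eta\ge\alpha u_\eta$. As $\eta\to0$, we have $s_\eta\to s(b)$ if $s$ is upper semicontinuous, and $u_\eta\to u(b)$ if $u$ is lower semicontinuous. This establishes the general form of the result.

**Theorem 3** *Let $s$ be a finite, upper semicontinuous permissible entropy bound, let $u$ be a lower semicontinuous permissible energy bound, and let $r(N)=o(e^{t(N)\Delta})$ for every $\Delta>0$. Then $s(b)\ge\alpha u(b)$ for every $\alpha>0$. Hence for every $\tau>0$,*

$$\mathbf{Pr}_S[VS(S)\subseteq B(\epsilon^*+\tau)]\to1.$$

This is Theorem 8 of [4], with a regularity condition on $u$ made explicit. The statement in [4] names no such condition, and the energy bounds used there are continuous. Some condition is necessary, as we show in Section A.1.

## 4 Conclusion

The competition between entropy and energy is the cardinality bound, applied at the one error value where a hypothesis is known to survive. This gives the main theorem of [4] and its unrealizable form, each from a single inequality. Two matters lie outside the argument.

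- **Fixed sample sizes.** The number $b$ is asymptotic. For a numerical guarantee at given $N$ and $m$, the shell sums of [4, 7] remain the appropriate tool.
- **Infinite classes.** Equation (1) is the only place where finiteness is essential. An extension would need a comparably sharp substitute for it, but only on a single thin shell.

## A Technical Appendix

### A.1 The need for regularity of the energy bound

We show that Theorem 3 fails without its condition on $u$, even when $u$ is increasing and $s$ is continuous. Let $t(N)=N$, $\alpha=1$ and $\ell(\epsilon)=-\log(1-\epsilon)$, and put

$$s(\epsilon)=\begin{cases}4\epsilon\,\ell(\epsilon),&\epsilon<1/4,\\ \ell(1/4),&\epsilon\ge1/4,\end{cases}\qquad u(\epsilon)=\begin{cases}\ell(\epsilon),&\epsilon<1/4,\\ 2\ell(\epsilon),&\epsilon\ge1/4.\end{cases}$$

Then $s<u$ on $(0,1]$, so $\epsilon^*=0$.

For $N\ge5$ let $x=1/4-1/N$. As in Theorem 2, let $\mathcal F_N$ consist of the zero target and $Q=\lfloor e^{Ns(x)}\rfloor$ functions that output independent bits, each equal to $1$ with probability $x$. Here $r=2$ and $s$ is permissible. So is $u$, because it agrees with $\ell$ at both error values.

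Each of the $Q$ functions survives independently with probability $p=e^{-N\ell(x)}$, and

$$Qp\ \ge\ \tfrac12e^{N(4x-1)\ell(x)}\ =\ \tfrac12(1-x)^4\ >\ \tfrac18.$$

Hence $W_N=1/4-1/N$ with probability at least $1-e^{-1/8}$ for every $N\ge5$, and $b=1/4>\epsilon^*$.
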